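# Degree-Dependent Convergence Rates for Huberized Distance-to-Measure Persistence Diagrams on Smooth Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahato and Dhar bound the sampling error of the Huberized distance-to-measure persistence diagram by the error in the weights plus a multiple of the Hausdorff distance between the sample and the support. This article determines how far that bound can be improved on smooth supports. We consider uncontaminated samples from a density, bounded above and below, on a compact $C^2$ submanifold of dimension $d\ge2$, with a small fixed mass parameter. Let $j=1$ if a boundary is allowed, let $j=0$ otherwise, and put $\nu_p=\min(d+j+p,2d)$. We prove that the expected bottleneck error in homological degree $p$ is $\mathcal O(n^{-1/2}+(\log n/n)^{2/\nu_p})$. When $d+j\ge4$, explicit examples show that the exponent is sharp in the worst case, in every degree. For solids in $\mathbb R^3$ it is $1/2$ for components, $2/5$ for loops and $1/3$ for cavities. When $p\ge1$, $\nu_p\ge4$ and the ambient dimension is at least $2d+2$, the logarithm is also necessary. Finally, when $d+j\ge4$, the minimax rate over all estimators is $n^{-2/(d+j)}$ up to a logarithmic factor, so the empirical diagram is polynomially suboptimal in every positive degree.

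## 1 Introduction

Convergence rates for persistence diagrams are usually obtained in two steps. A stability theorem bounds the bottleneck distance by a distance between the inputs, and that distance is then estimated. The resulting rate is the same for components, loops and cavities. We show that, for the weighted Vietoris–Rips filtrations used in robust topological learning, the true worst-case rate depends on the homological degree.

### 1.1 The Huberized Distance-to-Measure and the Support Term

Mahato and Dhar (2026) introduce the Huberized distance-to-measure (DTM) $\delta_{\mathbb P,m,c}$ and use it to weight a Vietoris–Rips filtration on the support $\mathcal S_{\mathbb P}$. Let $\mathbf D_p(\mathbb P)$ be its diagram in degree $p$, and let $\widehat{\mathbf D}_p$ be the version computed from a sample $\mathscr X_n$. Their Theorem 4.2 states that

$$d_B\big(\widehat{\mathbf D}_p,\mathbf D_p(\mathbb P)\big)\le\|\widehat\delta_{\mathbb P_n,m,c}-\delta_{\mathbb P,m,c}\|_\infty+(1+L_*)\,d_H(\mathscr X_n,\mathcal S_{\mathbb P}),\tag{1.1}$$

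where $L_*$ is the Lipschitz constant of the weight. In the remark after their Corollary 4.1, they take the two terms to be of orders $n^{-1/2}$ and $n^{-1/3}$, and conclude that support estimation governs the error.

On a $d$-dimensional support, the Hausdorff term has order $(\log n/n)^{1/d}$. Without weights, the short bars near scale zero already cause an error of this size. The Huberized DTM is bounded away from zero and enters the radii through its square, which shortens those bars quadratically. It is therefore not clear whether the Hausdorff term in (1.1) reflects the actual error.

### 1.2 Related Work

Chazal, Glisse, Labruère and Michel (2015) obtain the Hausdorff rate for unweighted diagrams of $(a,b)$-standard measures, and prove it minimax on that class up to a logarithm. Buchet et al. (2016) and Anai et al. (2020) establish Hausdorff stability for weighted filtrations. Rates for the classical DTM itself are given by Chazal, Massart and Michel (2016).

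The closest earlier result is Theorem 2.3 of Arnal, Cohen-Steiner and Divol (2024). For the Čech filtration on a closed manifold of positive reach, it shows that coordinates away from zero converge at the *square* of the Hausdorff rate, in every degree. For Vietoris–Rips filtrations, Adamaszek and Adams (2017) analyse random samples of the circle, and Mémoli and Wang (2026) relate the critical scales in degree $p$ to configurations of $p+2$ points. We know of no published bound for general manifolds that improves on the Hausdorff rate for the weighted Vietoris–Rips diagram considered here.

Several of our tools are borrowed. Star clusters are due to Barmak (2013). Common neighbours and cross-polytopes are used to control the homology of random clique complexes by Kahle (2009). One of our contractions is a crushing in the sense of Hausmann (1995). Our semiconcavity proof adapts that of Chazal, Cohen-Steiner and Mérigot (2011) for the classical DTM. The rate $(\log n/n)^{2/(d+j)}$ for estimating the support is known (Aamari, Aaron and Levrard, 2023), and the local convex hull is the estimator of Divol (2021).

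### 1.3 Objectives and Contributions

We work with smooth supports, bounded densities, a small fixed mass parameter and no contamination. In this setting we prove three things.

First, the Hausdorff term in (1.1) can be replaced by $(\log n/n)^{2/\nu_p}$. This is a polynomial improvement whenever $p<d-j$.

Second, we construct matching examples. When $\nu_p\ge5$, a fixed union of unit balls or spheres attains the exponent. When $p\ge1$, $\nu_p\ge4$ and the ambient dimension is at least $2d+2$, a second construction attains the logarithm as well.

Third, for $d+j\ge4$, we find the best exponent available to any estimator.

For smooth solids in $\mathbb R^3$, the worst-case rates are as follows, up to logarithmic factors.

| | $p=0$ | $p=1$ | $p\ge2$ |
|---|---|---|---|
| Bound (1.1) | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Actual error of $\widehat{\mathbf D}_p$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-1/3}$ |
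| Best estimator | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 1.4 Challenges

The usual stability proof sends each point of the support to a nearest observation, which changes edge lengths at first order. We instead let the replacement of a vertex depend on the simplex in which it occurs. Only $p+1$ of its edges then need to be protected at once, but the different replacements must be shown to fit together.

For the lower bounds, we must force the death of a class to wait for an observation in a very thin region. The logarithm requires polynomially many such classes on a manifold of bounded curvature.

### 1.5 Organization

Section 2 gives the framework and assumptions. Section 3 establishes the regularity of the Huberized DTM. Section 4 contains the upper bound, and Section 5 the examples and the minimax rate. Section 6 concludes. Propositions and lemmas are proved in Appendix A, and theorems in Appendix B.

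### 1.6 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $x_V$ for the orthogonal projection of $x$ onto a subspace $V$. The bottleneck and Hausdorff distances are $d_B$ and $d_H$. Homology is taken over a fixed field, and $\widetilde H_p$ is reduced homology. The positive constants $C$ and $\kappa$ may change between lines. They depend on the fixed parameters, but not on $n$ or on the distribution within the model.

## 2 Mathematical Framework and Preliminaries

### 2.1 Assumptions

Fix integers $d\ge2$, $j\in\{0,1\}$ and $\ell\ge d+1-j$. Fix $K\ge1$ and put $\rho=1/K$. The model $\mathscr P$ consists of the distributions $\mathbb P$ on $\mathbb R^\ell$ with compact support $\mathcal S=\mathcal S_{\mathbb P}\subseteq B(0,K)$ that satisfy the following conditions.

**(B1) Smooth support.** For each $x\in\mathcal S$ there is a $C^2$ map $\phi_x:B(0,4\rho)\subset\mathbb R^d\to\mathbb R^\ell$ such that $\phi_x(0)=x$, $D\phi_x(0)$ is an isometry, $\|D^2\phi_x\|\le1/(40\rho)$, and

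$$\mathcal S\cap B(x,3\rho)\subseteq\phi_x\big(H_x\cap B(0,4\rho)\big)\subseteq\mathcal S .$$

If $j=0$, then $H_x=\mathbb R^d$. If $j=1$, then $H_x$ is $\mathbb R^d$ or a closed half-space containing $0$.

**(B2) Bounded density.** $\mathbb P$ has a density with values in $[1/K,K]$ with respect to $d$-dimensional volume on $\mathcal S$.

The sample $\mathscr X_n$ consists of $n$ independent draws from $\mathbb P$, with empirical measure $\mathbb P_n$. We put $\mathcal M=B(0,K+1)$ and $D=\operatorname{diam}\mathcal M$.

**Remark 1.** The model increases with $K$. Every compact $C^2$ submanifold, with boundary allowed if $j=1$, satisfies (B1) for large $K$. By composing charts, a single $K$ also serves for all its images under maps that are sufficiently $C^1$-close to the identity and have uniformly bounded second derivatives. The case $d=\ell$ is the full-dimensional setting of Mahato and Dhar (2026).

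For $X\sim\mathbb P$, let $F_x$ be the distribution function of $\mathbb S_x=|x-X|^2$.

**Lemma 2.1.** *There is $C_1=C_1(d,K)>1$ such that, for $\mathbb P\in\mathscr P$, $x\in\mathcal S$ and $0\le a<b\le9\rho^2$,*

$$C_1^{-1}(b-a)^d\le F_x(b)-F_x(a)\le C_1(b-a).$$

**Proof:** See Appendix A.1. ∎

This lemma takes the place of Assumption (A4) of Mahato and Dhar, which we do not impose. Throughout, we fix $c>0$ and $0<m\le m_0:=\rho^{2d}/C_1$. In particular, $\mathbb P(B(x,\rho))\ge m$ for all $x\in\mathcal S$.

### 2.2 Filtrations and Persistent Homology

Let $Y\subseteq\mathcal M$ be compact, and let $w:Y\to[0,\infty)$ be a continuous *squared* weight. Put

$$\pi_x(z)=|x-z|^2+w(x),\qquad\mathcal B_s(x)=\{z\in\mathcal M:\pi_x(z)\le s\},\qquad r_x(s)=\sqrt{s-w(x)} .$$

The clique complex $R_s(Y,w)$ has vertex set $\{x\in Y:w(x)\le s\}$. Two vertices are adjacent if $|x-y|\le r_x(s)+r_y(s)$. Since $\mathcal M$ is convex, this is equivalent to $\mathcal B_s(x)\cap\mathcal B_s(y)\ne\emptyset$.

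The weighted Vietoris–Rips filtration is $t\mapsto R_{t^2}(Y,w)$ for $t\ge0$, and its diagram is $\mathrm{Dgm}_p(Y,w)$. We use three known facts.

- **(S1)** The homology modules are q-tame, and the bottleneck distance between their diagrams equals their interleaving distance (Buchet et al., 2016; Chazal, de Silva, Glisse and Oudot, 2016).
- **(S2)** $d_B(\mathrm{Dgm}_p(Y,w),\mathrm{Dgm}_p(Y,w'))\le\sup_Y|\sqrt w-\sqrt{w'}|$.
- **(S3)** If $\sqrt w$ is $\Lambda$-Lipschitz on $Y\cup Y'$, then $d_B(\mathrm{Dgm}_p(Y,w),\mathrm{Dgm}_p(Y',w))\le(1+\Lambda)\,d_H(Y,Y')$.

For (S2) and (S3), see Anai et al. (2020), Propositions 3.2 and 3.3 and Section 3.3 of the arXiv version.

## 3 Huberized Distance-to-Measure

Let $\psi_c(u)=\max(-c,\min(u,c))$. For any distribution $\mathbb P$ on $\mathcal M$ and any $x\in\mathcal M$, define

$$G_x(\vartheta)=\int_0^m\psi_c\big(F_x^{-1}(u)-\vartheta\big)\,du,\qquad\theta_{\mathbb P,m}(x)=\min\{\vartheta:G_x(\vartheta)\le0\}.$$

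Thus $\theta_{\mathbb P}:=\theta_{\mathbb P,m}$ is the smallest root of the Huber estimating equation, and $\delta_{\mathbb P,m,c}=\sqrt{\theta_{\mathbb P}}$. The empirical version is $\widehat\theta_n=\theta_{\mathbb P_n,\lceil mn\rceil/n}$. The two diagrams in (1.1) are

$$\mathbf D_p(\mathbb P)=\mathrm{Dgm}_p(\mathcal S,\theta_{\mathbb P}),\qquad\widehat{\mathbf D}_p=\mathrm{Dgm}_p(\mathscr X_n,\widehat\theta_n).$$

**Remark 2.** The root lies in $[0,F_x^{-1}(m)]$. It is monotone and translation equivariant in the quantile function. Hence it changes by at most the largest change of that function on $(0,m)$. In particular, it is $2D$-Lipschitz in $x$ for every distribution on $\mathcal M$.

Call $w$ *$\Lambda$-semiconcave on $\mathcal S$* if each $x\in\mathcal S$ has a vector $g_x$ with $|g_x|\le\Lambda$ and

$$w(y)\le w(x)+g_x\cdot(y-x)+\Lambda|y-x|^2\qquad\text{for all }y\in\mathcal S.$$

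**Proposition 3.1.** *The following hold uniformly over $\mathbb P\in\mathscr P$.*

1. *$\theta_{\mathbb P}\ge\theta_*$ on $\mathcal S$, for a constant $\theta_*>0$.*
2. *$\theta_{\mathbb P}$ is $C$-semiconcave on $\mathcal S$.*
3. *For every distribution $\mathbb Q$ on $\mathcal M$ and every $m'\in(0,1]$,*
$$\sup_{\mathcal S}\big|\sqrt{\theta_{\mathbb Q,m'}}-\sqrt{\theta_{\mathbb P}}\big|\le C\Big(|m-m'|+\sup_{\text{balls }B}|\mathbb Q(B)-\mathbb P(B)|\Big).$$

*In particular,*

$$\mathbb E\sup_{\mathcal S}\Big|\sqrt{\widehat\theta_n}-\sqrt{\theta_{\mathbb P}}\Big|\le Cn^{-1/2}.\tag{3.1}$$

**Proof:** See Appendix A.2. ∎

## 4 Large Sample Properties

### 4.1 Stability in a Fixed Degree

The following notion replaces the Hausdorff distance.

**Definition 4.1.** A finite set $Y\subseteq\mathcal S$ is an *$\varepsilon$-net of order $p+1$* for $w$ if, for every $x\in\mathcal S$ and all $z_0,\dots,z_p\in\mathcal M$, some $u\in Y$ satisfies

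$$|u-x|^2\le\varepsilon\qquad\text{and}\qquad\pi_u(z_i)\le\pi_x(z_i)+\varepsilon\quad(0\le i\le p).$$

**Proposition 4.1.** *If $Y$ is an $\varepsilon$-net of order $p+1$ for $w$, then $H_p(R_s(Y,w))$ and $H_p(R_s(\mathcal S,w))$ are $2\varepsilon$-interleaved in the variable $s$. If also $w\ge w_*>0$, then*

$$d_B\big(\mathrm{Dgm}_p(Y,w),\mathrm{Dgm}_p(\mathcal S,w)\big)\le\varepsilon/\sqrt{w_*}.$$

**Proof:** See Appendix A.3. ∎

**Proposition 4.2.** *Let $\mathbb P\in\mathscr P$, let $w$ be $\Lambda$-semiconcave on $\mathcal S$, and put $\nu_p=\min(d+j+p,2d)$. There is $C$, depending also on $\Lambda$, such that for $n\ge C$ the sample is a $C(\log n/n)^{2/\nu_p}$-net of order $p+1$ for $w$ with probability at least $1-1/n$.*

**Proof:** See Appendix A.4. ∎

### 4.2 Huberized DTM Persistence Diagrams

**Theorem 4.1 (Upper bound).** *For $m\le m_0$, $c>0$, $p\ge0$ and $n\ge2$,*

$$\sup_{\mathbb P\in\mathscr P}\mathbb E\,d_B\big(\widehat{\mathbf D}_p,\mathbf D_p(\mathbb P)\big)\le C\Big\{n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{2/\nu_p}\Big\}.$$

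**Proof:** See Appendix B.1. ∎

**Remark 3.** The exponent has a simple meaning. A replacement vertex may move by $\sqrt\varepsilon$ in most directions, but only by $\varepsilon$ in $\min(p+j,d)$ of them. The region available to it has volume of order $\varepsilon^{\nu_p/2}$.

## 5 Lower Bounds

In this section $K\ge K_0(d,p)$, where $K_0$ is large enough for the examples to belong to $\mathscr P$. As before, $m\le m_0$ and $c>0$. Both examples rely on the following criterion.

**Lemma 5.1.** *Let $0\le s_1<s_2<s_3<s_4$, and let $w$ be a continuous squared weight on the compact set $Y\cup\mathcal S$. Let $Y_0,\dots,Y_p$ be disjoint subsets of $Y$, and let $Y_*$ be the rest of $Y$. Assume the following.*

- *(a) There are distinct vertices $x_i\in Y_*$ and $y_i\in Y_i$ $(0\le i\le p)$ of $R_{s_1}(Y,w)$ such that any two with different indices are adjacent.*
- *(b) In $R_{s_4}(Y,w)$, no point of $Y_*$ has a neighbour in every $Y_i$.*
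- *(c) The map $\widetilde H_p(R_{s_2}(\mathcal S,w))\to\widetilde H_p(R_{s_3}(\mathcal S,w))$ is zero.*

*Then $d_B(\mathrm{Dgm}_p(Y,w),\mathrm{Dgm}_p(\mathcal S,w))\ge\min(\sqrt{s_2}-\sqrt{s_1},\sqrt{s_4}-\sqrt{s_3})$.*

**Proof:** See Appendix A.5. ∎

### 5.1 A Thin Region on a Ball

Let $E\subseteq\mathbb R^\ell$ be a subspace of dimension $d+1-j$, and let $e\in E$ be a unit vector. Let $A$ be the unit ball of $E$ centred at $-e$. Put $A'=A$ if $j=1$ and $A'=\partial A$ if $j=0$, where boundaries are taken in $E$. Thus $A'$ has dimension $d$.

Fix $0\le k\le\min(p,d-j)$ and a $k$-dimensional subspace $V\subseteq E\cap e^\perp$. For $k\ge1$, let $v_0,\dots,v_k\in V$ be unit vectors with $v_i\cdot v_l=-1/k$ for $i\ne l$. For an angle $0<\beta\le\pi/3$, put $\omega_i=\cos\beta\,e+\sin\beta\,v_i$. For $k=0$, put $\omega_0=e$. Finally, for $g\in V$, define

$$a(x)=-x\cdot e,\qquad Z_h(g)=\{x\in A:a(x)\le h,\ |x_V-g|\le h\}.$$

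Note that $a(x)\ge\operatorname{dist}(x,\partial A)$ on $A$.

**Lemma 5.2.** *Put $C_0=4+k/\sin\beta$.*

1. *For $h\le1/2$, the $d$-volume of $A'\cap Z_h(g)$ is at most $Ch^{(d+j+k)/2}$.*
2. *If $x\in A$ and $-\omega_i\cdot(x-g)\le\varepsilon+a(x)/4$ for all $i$, then $x\in Z_{C_0\varepsilon}(g)$.*
3. *There are distinct $x_0^*,\dots,x_k^*\in\partial A\setminus\{0\}$ with $|x_i^*-R\omega_l|<R$ whenever $l\ne i$ and $R>1$.*

**Proof:** See Appendix A.6. ∎

To raise the degree from $k$ to $p$, both examples contain auxiliary components $\Gamma_i^\pm$ for $1\le i\le p-k$. Given a large length $L$, a point $o$ and orthonormal vectors $f,f'$, their centres are

$$o\pm\big(\tfrac L2+3\big)\big(\cos(i\gamma)f+\sin(i\gamma)f'\big),\qquad\gamma=\frac{\pi}{p-k+1}.\tag{5.1}$$

### 5.2 Example I: A Configuration of Unit Balls

Take $L=L(d,p)$ large and $\sin\beta=3/L$. For $0\le i\le k$, let $B_i$ be the unit ball of $E$ centred at $(L+1)\omega_i$. Let $\Gamma_i^\pm$ be unit balls of $E$ with centres (5.1), where $o=Le/2$, $f=e$ and $f'\in E$. Let $\Omega$ be the union of $A$ and all these balls. The distribution $\mathbb P^{(k)}$ is uniform on $\Omega$ if $j=1$, and uniform on $\partial\Omega$ if $j=0$.

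A class in degree $p$ survives until some point of $A$ has a neighbour in every $B_i$. In the population, this first happens at the origin. A sample must wait for a point in a thin region around it.

**Proposition 5.1.** *There are constants $\eta,h_0,\kappa>0$ and $2p+2$ marked points in $\partial\Omega\setminus\{0\}$ with the following property. If $0<h\le h_0$, and a compact set $Y\subseteq\Omega\setminus Z_h(0)$ comes within $\eta$ of each marked point, then*

$$d_B\big(\mathrm{Dgm}_p(Y,\theta_{\mathbb P^{(k)}}),\mathbf D_p(\mathbb P^{(k)})\big)\ge\kappa h.$$

**Proof:** See Appendix A.7. ∎

**Theorem 5.1 (The exponent is attained).** *Suppose $\nu_p\ge5$, and let $k=\min(p,d-j)$. For samples from the fixed distribution $\mathbb P^{(k)}\in\mathscr P$,*

$$\lim_{\lambda\downarrow0}\ \liminf_{n\to\infty}\ \Pr\Big\{d_B\big(\widehat{\mathbf D}_p,\mathbf D_p(\mathbb P^{(k)})\big)\ge\lambda n^{-2/\nu_p}\Big\}=1.$$

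**Proof:** See Appendix B.2. ∎

### 5.3 Example II: Many Classes on Parallel Spheres

In the second example, the components $B_i$ are parallel spheres, so far apart that only nearly corresponding points are adjacent. Small ridges cut the edges between them into many separate sites. A staircase-shaped displacement then assigns a different thin region of $A$ to each site. The sample misses one of these regions, and the corresponding class survives. The formulas are given in the proof.

**Theorem 5.2 (Exact worst-case rate).** *Suppose $p\ge1$, $\nu_p\ge4$ and $\ell\ge2d+2$. For all large $n$,*

$$\kappa\Big(\frac{\log n}{n}\Big)^{2/\nu_p}\le\sup_{\mathbb P\in\mathscr P}\mathbb E\,d_B\big(\widehat{\mathbf D}_p,\mathbf D_p(\mathbb P)\big)\le C\Big(\frac{\log n}{n}\Big)^{2/\nu_p}.$$

**Proof:** See Appendix B.3. ∎

**Corollary 5.1 (Ordinary Vietoris–Rips diagrams).** *Replace both weights by zero, and draw the diagrams in the squared scale $s=t^2$. Then Theorem 4.1 holds without the term $n^{-1/2}$, and Theorems 5.1 and 5.2 hold without their restrictions on $\nu_p$.*

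**Proof:** The zero weight is semiconcave and has every property of the weights used in the two examples. Apply Propositions 4.1 and 4.2 and the same lower-bound proofs in the variable $s$. The term $n^{-1/2}$ and the restrictions on $\nu_p$ arise only from estimating the weights. ∎

**Remark 4.** On closed manifolds, away from scale zero, Čech diagrams converge with exponent $2/d$ in every degree (Arnal et al., 2024). By Corollary 5.1, the worst-case Vietoris–Rips exponents are $2/d,\ 2/(d+1),\ \dots,\ 1/d$ in degrees $0,1,\dots,d$.

### 5.4 Arbitrary Estimators

**Theorem 5.3 (Minimax rate).** *Suppose $d+j\ge4$. For every $p\ge0$ and all large $n$,*

$$\kappa\,n^{-2/(d+j)}\le\inf_{\widetilde{\mathbf D}}\sup_{\mathbb P\in\mathscr P}\mathbb E\,d_B\big(\widetilde{\mathbf D},\mathbf D_p(\mathbb P)\big)\le C\Big(\frac{\log n}{n}\Big)^{2/(d+j)},$$

*where the infimum is over all estimators based on the sample.*

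**Proof:** See Appendix B.4. ∎

**Remark 5.** If $d+j\ge4$, then either $\nu_p\ge5$, or $p=0$ and $\nu_0=d+j$. Theorems 5.1 and 5.3 therefore show that the exponent in Theorem 4.1 is sharp in every degree. Since $\nu_p>d+j$ for $p\ge1$, the empirical diagram is then polynomially suboptimal in every positive degree.

## 6 Concluding Remarks

On smooth supports with $d+j\ge4$, the Hausdorff exponent in (1.1) is the correct worst-case exponent exactly when $p\ge d-j$. Below that degree, each additional degree costs one effective dimension. This cost comes from using only the observations as vertices. The estimator in Theorem 5.3 avoids it by keeping the empirical Huberized DTM and enlarging the vertex set.

A logarithmic gap remains in Theorem 5.3. It also remains for the empirical diagram when $p=0$ or the codimension is small, which includes solids. The constants depend on $m$ and $c$, and we have not treated tuning parameters that shrink with $n$ or contaminated samples.

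## Appendix A

### A.1 Proof of Lemma 2.1

On $B(0,4\rho)$ we have $\|D\phi_x(v)-D\phi_x(0)\|\le1/10$. Hence $\phi_x$ is bi-Lipschitz with constants $0.9$ and $1.1$. Along each ray from the origin, the derivative of $|\phi_x(v)-x|$ lies in $[0.7,1.1]$. The set $H_x$ contains at least half of these rays. Polar coordinates and (B2) give, for $0\le r<r'\le3\rho$,

$$\kappa(r'-r)^d\le\mathbb P(r<|X-x|\le r')\le C(r')^{d-1}(r'-r).$$

Take $r=\sqrt a$ and $r'=\sqrt b$. Then $r'-r\ge(b-a)/(6\rho)$, and $(r')^{d-1}(r'-r)\le(3\rho)^{d-2}(b-a)$ because $d\ge2$. ∎

### A.2 Proof of Proposition 3.1

Fix $x\in\mathcal S$. Write $\theta=\theta_{\mathbb P}(x)$, $q=F_x^{-1}(m)$ and $N_x=\{\mathbb S_x\le q\}$. By Lemma 2.1, $m/C_1\le q\le\rho^2$ and $\mathbb P(N_x)=m$. Thus $G_x(\vartheta)=\mathbb E[\psi_c(\mathbb S_x-\vartheta)\mathbf 1_{N_x}]$.

The interval $[0,q]\cap[\theta-c/2,\theta+c/2]$ has length at least $\min(q,c/2)$. Lemma 2.1 therefore gives a constant $\lambda_0>0$ with

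$$-G_x'(\vartheta)=\mathbb P\big(N_x\cap\{|\mathbb S_x-\vartheta|\le c\}\big)\ge\lambda_0\qquad\text{for }|\vartheta-\theta|\le c/2.\tag{A.1}$$

*Part 1.* Since $F_x^{-1}(u)\ge u/C_1$ for $u\le m$, we have $G_x(0)\ge\frac m2\min(c,m/(2C_1))$. The function $G_x$ is $m$-Lipschitz, so $\theta\ge\frac12\min(c,m/(2C_1))$.

*Part 2.* Put $I=N_x\cap\{|\mathbb S_x-\theta|\le c\}$ and $g_x=2\,\mathbb E[x-X\mid I]$, so that $|g_x|\le2\rho$. Let $M=100C_1/\lambda_0$. Suppose first that $h=|y-x|\le1/M$, and set

$$\vartheta=\theta+g_x\cdot(y-x)+(1+M)h^2 .$$

Then $\mathbb S_y-\vartheta=\mathbb S_x-\theta+\Delta$, where

$$\Delta=\big(2(x-X)-g_x\big)\cdot(y-x)-Mh^2 .$$

On $N_x$ we have $|\Delta|\le5h$. By the choice of $g_x$ and (A.1), $\mathbb E[\Delta\mathbf 1_I]\le-M\lambda_0h^2$. Also, for every real $u$,

$$\psi_c(u+\Delta)\le\psi_c(u)+\Delta\mathbf 1_{\{|u|\le c\}}+|\Delta|\mathbf 1_{\{||u|-c|\le|\Delta|\}} .$$

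Because $\psi_c$ is nondecreasing, $G_y(\vartheta)$ is at most the integral of $\psi_c(\mathbb S_y-\vartheta)$ over any event of probability $m$. Using the event $N_x$ and Lemma 2.1,

$$G_y(\vartheta)\le G_x(\theta)-M\lambda_0h^2+5h\cdot20C_1h=0 .$$

Hence $\theta_{\mathbb P}(y)\le\vartheta$, which is the required inequality. If $h>1/M$, then

$$\theta_{\mathbb P}(y)-\theta-g_x\cdot(y-x)\le1+2h\le(M^2+2M)h^2 .$$

*Part 3.* For any distribution on $\mathcal M$, Fubini's theorem gives

$$G_x(\vartheta)=m\,\psi_c(-\vartheta)+\int_0^{D^2}\mathbf 1_{\{|u-\vartheta|\le c\}}\,(m-F_x(u))_+\,du .$$

Let $\Delta_0$ be the quantity in parentheses in part 3. The estimating functions of $(\mathbb P,m)$ and $(\mathbb Q,m')$ differ by at most $C\Delta_0$ for $|\vartheta|\le D^2+c$.

If $2C\Delta_0/\lambda_0\le c/2$, then (A.1) and monotonicity place every root of the second function within $2C\Delta_0/\lambda_0$ of $\theta$. Otherwise $\Delta_0$ is bounded below, and it suffices that both roots lie in $[0,D^2]$. Part 1 transfers the bound to the square roots.

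Finally, Euclidean balls form a Vapnik–Chervonenkis class, so $\mathbb E\sup_B|\mathbb P_n(B)-\mathbb P(B)|\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). This proves (3.1). ∎

### A.3 Proof of Proposition 4.1

We use Lemma 3.2 of Barmak (2013): *in a finite clique complex, the union of the closed stars of the vertices of a simplex is contractible.* This union is called the star cluster of the simplex. We omit $w$ from the notation.

*Step 1: an intermediate complex.* Take the disjoint union of the graphs of $R_s(\mathcal S)$ and $R_{s+2\varepsilon}(Y)$. Join a vertex $x$ of the first graph to a vertex $u$ of the second when

$$\mathcal B_s(x)\cap\mathcal B_{s+\varepsilon}(u)\ne\emptyset .$$

Let $\mathcal K_s$ be the resulting clique complex. It increases with $s$. For a finite set $F$ of vertices of the first graph, let $\mathcal K_s[F]$ be the subcomplex induced by $F$ and all vertices of the second graph.

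*Step 2: links have no homology up to degree $p$.* Fix $x\in F$, and let $\mathcal L$ be its link in $\mathcal K_s[F]$. This is a finite clique complex. Let $U$ be the set of neighbours $u$ of $x$ in the second graph with $|u-x|^2\le\varepsilon$.

Every $u\in U$ has $w(u)\le s+\varepsilon$, so the point $x$ lies in $\mathcal B_{s+2\varepsilon}(u)$. Hence $U$ is a clique. It is nonempty by Definition 4.1 with all $z_i=x$.

Let $\sigma$ be a simplex of $\mathcal L$ with at most $p+1$ vertices. For each $y\in\sigma$, choose a point $z_y\in\mathcal B_s(x)$ that witnesses the edge $xy$. Thus $z_y\in\mathcal B_s(y)$ if $y$ is in the first graph, and $z_y\in\mathcal B_{s+\varepsilon}(y)$ if it is in the second.

Definition 4.1 gives $u\in Y$ with $|u-x|^2\le\varepsilon$ and $z_y\in\mathcal B_{s+\varepsilon}(u)$ for all $y\in\sigma$. As a vertex of the second graph, $u$ belongs to $U$ and is equal or adjacent to every vertex of $\sigma$. So the $p$-skeleton of $\mathcal L$ lies in the star cluster of $U$. It follows that $\widetilde H_q(\mathcal L)=0$ for all $q\le p$.

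*Step 3: deleting vertices.* By excision,

$$H_q\big(\mathcal K_s[F],\mathcal K_s[F\setminus\{x\}]\big)\cong\widetilde H_{q-1}(\mathcal L)=0\qquad(q\le p+1).$$

Deleting $x$ therefore preserves $H_p$. Delete the vertices of $F$ one at a time, and then take the direct limit over $F$. This shows that the inclusion $R_{s+2\varepsilon}(Y)\subseteq\mathcal K_s$ induces an isomorphism on $H_p$.

*Step 4: the interleaving.* Define

$$\varphi_s:H_p(R_s(\mathcal S))\to H_p(\mathcal K_s)\cong H_p(R_{s+2\varepsilon}(Y)).$$

These maps are natural in $s$. Let $i_s:H_p(R_s(Y))\to H_p(R_s(\mathcal S))$ be induced by inclusion.

Forgetting which graph a vertex belongs to gives a simplicial map $\mathcal K_s\to R_{s+2\varepsilon}(\mathcal S)$ that restricts to the inclusion on both parts. Hence $i_{s+2\varepsilon}\varphi_s$ is the structure map. The two copies of $R_s(Y)$ in $\mathcal K_s$ give contiguous inclusions, so $\varphi_si_s$ is also the structure map. This is the required interleaving.

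If $w\ge w_*$, the complexes are empty for $t^2<w_*$. For all other $t$, we have $\sqrt{t^2+2\varepsilon}\le t+\varepsilon/\sqrt{w_*}$. Now apply (S1). ∎

### A.4 Proof of Proposition 4.2

Fix $x\in\mathcal S$ and $z_0,\dots,z_p\in\mathcal M$. Semiconcavity and Taylor's formula give, for $v\in H_x\cap B(0,4\rho)$,

$$\pi_{\phi_x(v)}(z_i)\le\pi_x(z_i)+a_i\cdot v+C|v|^2,\qquad a_i=D\phi_x(0)^{\top}\big(2(x-z_i)+g_x\big),$$

with $|a_i|\le C$. Choose a subspace $U\subseteq\mathbb R^d$ of dimension $\min(p+j,d)$ that contains $a_1,\dots,a_p$, and also contains $a_0$ if $j=1$. For $h\le\rho$, the set

$$Q=\{v:|v_U|\le h^2,\ |v_{U^\perp}|\le h\}$$

is centrally symmetric and has volume at least $\kappa h^{\nu_p}$.

If $j=0$, let $Q^+$ be the half of $Q$ on which $a_0\cdot v\le0$. If $j=1$, let $Q^+$ be a half of $Q$ contained in $H_x$. In either case $\mathbb P(\phi_x(Q^+))\ge\kappa h^{\nu_p}$. Every $u\in\phi_x(Q^+)$ satisfies the inequalities of Definition 4.1 for this tuple, with $\varepsilon=Ch^2$.

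Take an $h^2$-dense subset of $\mathcal S\times\mathcal M^{p+1}$ with at most $(C/h^2)^{\ell(p+2)}$ elements. The sample meets all the corresponding sets $\phi_x(Q^+)$, except with probability at most

$$(C/h^2)^{\ell(p+2)}\exp(-\kappa nh^{\nu_p}).$$

This is at most $1/n$ when $h^{\nu_p}$ is a large multiple of $\log n/n$.

A semiconcave $w$ is Lipschitz on $\mathcal S$, so $\pi_x(z)$ is Lipschitz in $(x,z)$. Passing from the dense subset to all tuples therefore adds only $Ch^2$ to $\varepsilon$. ∎

### A.5 Proof of Lemma 5.1

Label the points of $Y_i$ by $i$, and those of $Y_*$ by $*$. By (b), the labelling is a simplicial map from $R_{s_4}(Y,w)$ to the boundary of the simplex on $\{*,0,\dots,p\}$. This boundary is a $p$-sphere.

By (a), the join of the pairs $\{x_i,y_i\}$ is a $p$-sphere in $R_{s_1}(Y,w)$. Exactly one of its facets is mapped onto $\{0,\dots,p\}$. Its fundamental class thus has a nonzero image, and so $\widetilde H_p(R_{s_1}(Y,w))\to\widetilde H_p(R_{s_4}(Y,w))$ is nonzero.

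In unreduced homology, this map still has larger rank than the map in (c). An interleaving by less than the stated minimum would factor the former through the latter, which is impossible. Now apply (S1). ∎

### A.6 Proof of Lemma 5.2

*Part 1.* Points of $Z_h(g)$ satisfy $|x|^2\le2a(x)\le2h$. Their $k$ coordinates in $V$ range over a ball of radius $h$, and their other $d-j-k$ coordinates in $e^\perp$ range over a ball of radius $\sqrt{2h}$. If $j=1$, the coordinate along $e$ contributes a further factor $h$. If $j=0$, the set is part of a graph over $E\cap e^\perp$ with bounded slope. The volume is therefore at most $Ch^{k+j+(d-j-k)/2}$.

*Part 2.* Averaging over $i$ and using $\cos\beta\ge1/2$ gives $a(x)/2\le\varepsilon+a(x)/4$. Thus $a(x)\le4\varepsilon$. For $k\ge1$, the individual inequalities give $v_i\cdot(x_V-g)\ge-\varepsilon/\sin\beta$. These inequalities define the simplex with vertices $k\varepsilon v_i/\sin\beta$, so $|x_V-g|\le k\varepsilon/\sin\beta$.

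*Part 3.* For $k=0$, take $x_0^*=-2e$. Otherwise put $t=\sin\beta/(2k)$ and $x_i^*=-tv_i-(1-\sqrt{1-t^2})e$. Then $|x_i^*|^2\le2t^2$, and $\omega_l\cdot x_i^*\ge t^2$ for $l\ne i$. Hence $|x_i^*-R\omega_l|^2\le R^2-2(R-1)t^2$. ∎

### A.7 Proof of Proposition 5.1

*Step 1: weights and adjacency.* Put $w=\theta_{\mathbb P^{(k)}}$ on $\Omega$. For large $L$, distinct balls are more than $2$ apart, and each carries mass at least $m$. The quantiles that define $w(x)$ therefore involve only the ball containing $x$. By Remark 2 and symmetry, $w$ takes values in $[0,4]$, is $4$-Lipschitz on each ball, and equals a constant $w_0$ on $\partial\Omega$.

Put $s_0=w_0+L^2/4$. For large $L$ and $s,s'\in[s_0,s_0+1]$,

$$|r_x(s)+r_y(s')-L|\le1,\qquad|r_x(s)-r_y(s')|\le\frac{|s-s'|+|w(x)-w(y)|}{L-1}.\tag{A.2}$$

At these scales, $A$, each $\Gamma_i^\pm$, and the union of all the $B_i$ are cliques. The balls $\Gamma_i^+$ and $\Gamma_i^-$ are at distance $L+4$, so no edge joins them. All other distances involving $\Gamma_i^\pm$ are at most $L\cos(\gamma/2)+\mathcal O(1)<L-1$. Thus only the edges between $A$ and the $B_i$ depend on the positions of points within their balls.

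*Step 2: reduction to a constant weight.* Define $\Pi:\Omega\to\partial\Omega$ by moving each point as far as possible within its ball. Points of the $B_i$ move in the direction $-e$, and all other points move in the direction $e$.

A move of length $\lambda$ shortens each edge between $A$ and $B_i$ at that point by at least $\lambda/2$. By (A.2), it lowers the radius by at most $4\lambda/(L-1)$. So $\Pi x$ is adjacent or equal to $x$ and to every neighbour of $x$.

Applying this twice shows that $\sigma\cup\Pi\sigma$ is a simplex whenever $\sigma$ is. Hence the inclusion $R_s(\partial\Omega,w_0)\subseteq R_s(\Omega,w)$ is a homotopy equivalence. The same holds with the constant $w_0$ in place of $w$. On $[s_0,s_0+1]$, the population module is therefore isomorphic to that of $R_s(\Omega,w_0)$.

*Step 3: vanishing in the population.* For $0\le\lambda\le1$, define

$$\Phi_\lambda(x)=(1-\lambda)x\ \text{ on }A,\qquad\Phi_\lambda(y)=(1-\lambda)y+\lambda L\omega_i\ \text{ on }B_i,$$

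and let $\Phi_\lambda$ be the identity elsewhere. Let $s_0\le s<s'\le s_0+1$. Suppose $x\in A$ and $y\in B_i$ are adjacent in $R_s(\Omega,w_0)$. Since $L\le2\sqrt{s-w_0}$, convexity of the norm gives

$$|\Phi_\lambda x-\Phi_{\lambda'}y|\le2\sqrt{s-w_0}+2|\lambda-\lambda'|.$$

For nearby parameters, $\Phi_\lambda$ and $\Phi_{\lambda'}$ are thus contiguous maps $R_s(\Omega,w_0)\to R_{s'}(\Omega,w_0)$. The map $\Phi_0$ is the inclusion, and the image of $\Phi_1$ lies in the star of the origin. The inclusion is therefore zero on reduced homology.

*Step 4: survival in $Y$.* Let $\varepsilon=h/C_0\le1$, and take

$$(s_1,s_2,s_3,s_4)=(s_0,\ s_0+\varepsilon/3,\ s_0+2\varepsilon/3,\ s_0+\varepsilon).$$

Put $Y_i=Y\cap B_i$ for $0\le i\le k$, and $Y_{k+i}=Y\cap\Gamma_i^+$ for $1\le i\le p-k$. Condition (c) of Lemma 5.1 follows from Steps 2 and 3.

Mark the pairs $(x_i^*,L\omega_i)$, and one boundary point of each of $\Gamma_i^-$ and $\Gamma_i^+$. The inequalities in Lemma 5.2(3) are strict and $w$ is continuous. So (a) holds for any points within a small distance $\eta$ of the marked ones.

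For (b), a point of $Y_*$ with a neighbour in every $Y_i$ must be some $x\in A$. Let $y\in B_i$ be such a neighbour, and put $a'=\omega_i\cdot y-L\ge\operatorname{dist}(y,\partial B_i)$. By (A.2),

$$L+a'-\omega_i\cdot x\le|x-y|\le L+\frac{2\varepsilon+4a(x)+4a'}{L-1}.$$

Hence $-\omega_i\cdot x\le\varepsilon+a(x)/4$ for all $i\le k$. Lemma 5.2(2) gives $x\in Z_h(0)$, which is excluded. Lemma 5.1 now gives the result. ∎

## Appendix B

### B.1 Proof of Theorem 4.1

By (S2),

$$d_B\big(\widehat{\mathbf D}_p,\mathbf D_p(\mathbb P)\big)\le\sup_{\mathcal S}\Big|\sqrt{\widehat\theta_n}-\sqrt{\theta_{\mathbb P}}\Big|+d_B\big(\mathrm{Dgm}_p(\mathscr X_n,\theta_{\mathbb P}),\mathbf D_p(\mathbb P)\big).$$

The first term is controlled by (3.1). By Propositions 3.1, 4.1 and 4.2, the second is at most $C(\log n/n)^{2/\nu_p}$ with probability at least $1-1/n$, for large $n$.

All the complexes are full simplices for $t\ge2D$, so the bottleneck distances are always bounded by a constant. This handles the exceptional event and the small values of $n$. ∎

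### B.2 Proof of Theorem 5.1

Here $d+j+k=\nu_p$. Take $h=\lambda n^{-2/\nu_p}$. By Lemma 5.2(1), the sample misses $Z_h(0)$ with probability at least $1-C\lambda^{\nu_p/2}$. It comes within $\eta$ of every marked point with probability tending to one. On these events, Proposition 5.1 gives an error of at least $\kappa h$ for the sample diagram with the true weights.

By (S2) and (3.1), using the empirical weights changes that diagram by $\mathcal O_P(n^{-1/2})$. This is $o_P(h)$ because $\nu_p\ge5$. Let $n\to\infty$ and then $\lambda\downarrow0$. ∎

### B.3 Proof of Theorem 5.2

The upper bound follows from Theorem 4.1. For the lower bound, take $k=\min(p,d-j)\ge1$.

*Step 1: the unperturbed configuration.* Choose a subspace $W\perp E$ of dimension $d+1$, and let $\Sigma$ be its unit sphere. The support consists of $A'$ and translates of $\Sigma$, all far apart. Each component carries a uniform distribution, and all have the same mass.

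As in Appendix A.7, the squared Huberized DTM takes values in $[0,4]$ and is $4$-Lipschitz on $A'$. It equals a constant $w_0$ on $\partial A$ and a constant $w_1$ on the translates. These constants do not depend on where the translates are placed. For a large $L=L(d,p)$, put

$$s_0=w_1+L^2/4,\qquad T=\sqrt{s_0-w_0}+L/2,\qquad L'=\sqrt{T^2-1}.$$

Then $T$ and $L'$ are $L+\mathcal O(1/L)$. Define $\beta$ by $\sin\beta=(L/L')\sqrt{k/(2k+2)}$, so that $0<\beta\le\pi/3$. The points $b_i=L'\omega_i$ satisfy

$$|b_i-b_l|=L\quad(i\ne l),\qquad|b_i+\xi|=T\quad(\xi\in\Sigma).$$

The translates are $b_i+\Sigma$ for $0\le i\le k$, and spheres $\Gamma_i^\pm$ with centres (5.1). Here $f,f'\in W$, and $o$ is the centroid of $0,b_0,\dots,b_k$.

The point $o$ is within $L/\sqrt2+\mathcal O(1)$ of $0$ and of each $b_i$. So points of $\Gamma_i^\pm$ are within $\sqrt3L/2+\mathcal O(1)$ of points of $A'$ and of $b_l+\Sigma$. Distances among the $\Gamma_i^\pm$ are as in Appendix A.7, and (A.2) holds again. Thus, for $s\in[s_0,s_0+1]$, every component is a clique, and the only missing edges at $\Gamma_i^\pm$ are those to $\Gamma_i^\mp$.

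*Step 2: the perturbation.* Fix a smooth $1$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes within $1/10$ of the integers and equals $1$ at distance at least $1/5$ from them. Fix a smooth nondecreasing function $\zeta$ with $\zeta(u+1)=\zeta(u)+1$ and $\zeta=0$ on $[-1/5,1/5]$.

For small $h$, put $N=\lfloor h^{-1/4}\rfloor$. Writing $\xi_1$ for the first coordinate in $W$, define

$$\mu(\xi)=h\,\chi(N\xi_1),\qquad\tau(\xi)=3h\,\zeta(N\xi_1),\qquad y_i(\xi)=b_i+\xi+\tau(\xi)v_0+\mu(\xi)v_i .$$

Replace $b_i+\Sigma$ by $B_i=y_i(\Sigma)$, carrying its measure along. Call the resulting distribution $\mathbb P_h$, and its support $\mathcal S$. The displacement has size $\mathcal O(h^{3/4})$ and $C^2$ norm $\mathcal O(h^{1/2})$, so $\mathbb P_h\in\mathscr P$ by Remark 1.

The displacement is orthogonal to $W$, so squared distances within $B_i$ change by only $\mathcal O(h^{3/2})$. Let $w=\theta_{\mathbb P_h}$ on $A'$, and let $w=w_1$ on the other components. By Remark 2, $|w-\theta_{\mathbb P_h}|=o(h)$ uniformly on $\mathcal S$. By (S2) and Proposition 3.1(1), working with $w$ changes the diagrams by $o(h)$. We use $w$ in Steps 3 to 5.

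For an integer $\iota$, say that $y_i(\xi)$ lies in *site $\iota$* if $|N\xi_1-\iota|\le1/5$. On that site, $\tau v_0$ equals $g_\iota:=3h\iota v_0$. Put $\varepsilon=h/C_0$ and

$$(s_1,s_2,s_3,s_4)=(s_0+\varepsilon/16,\ s_0+\varepsilon/8,\ s_0+\varepsilon/2,\ s_0+\varepsilon).$$

*Step 3: edges.* For $i\ne l$, the unit vector $u=(b_i-b_l)/L$ satisfies $u\cdot v_i=-u\cdot v_l\ge1/2$. Therefore

$$|y_i(\xi)-y_l(\xi')|^2\ge L^2+|\xi-\xi'|^2-2L|\tau(\xi)-\tau(\xi')|+L\big(\mu(\xi)+\mu(\xi')\big).$$

The function $\tau$ is $\mathcal O(h^{3/4})$-Lipschitz. If the two points are adjacent at $s_0+\eta$, where $0\le\eta\le\varepsilon$, then the left side is at most $L^2+4\eta$. Hence

$$\tfrac12|\xi-\xi'|^2+L\big(\mu(\xi)+\mu(\xi')\big)\le4\eta+\mathcal O(h^{3/2}).\tag{B.1}$$

This gives $\mu(\xi),\mu(\xi')<h$ and $|\xi-\xi'|=o(1/N)$. So *the two points lie in the same site*.

By Lemma 5.2(3), $|x_i^*-b_l-\xi|^2<L'^2+1=T^2$ for $l\ne i$, with a margin independent of $h$. So, for small $h$, *every point of $A'$ in a fixed neighbourhood of $x_i^*$ is adjacent at $s_0$ to all of $B_l$, for each $l\ne i$*.

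*Step 4: vanishing in the population.* We claim that every simplex $\sigma$ of $R_{s_2}(\mathcal S,w)$ lies, at scale $s_3$, in the star of a point of $A'$. If $\sigma$ meets at most one $B_l$, take $x_i^*$ with $i\ne l$.

Otherwise, each vertex of $\sigma$ in $\bigcup_lB_l$ has a neighbour in a different $B_l$. By Step 3, all these vertices lie in one site $\iota$. By (B.1), each has $\mu\le\varepsilon/(2L)+o(h)$. Since $|g_\iota|=\mathcal O(h^{3/4})$, some $x\in\partial A$ is within $o(h)$ of $g_\iota$. Its distance from each of these vertices is at most

$$T+\varepsilon/(2L)+o(h).$$

At $s_3$, the sum of the two radii is at least $T+\varepsilon/(L+1)$. This proves the claim.

Every cycle at $s_2$ therefore lies in the star cluster of a finite subset of the clique $A'$ at $s_3$. By Barmak's lemma, condition (c) of Lemma 5.1 holds.

*Step 5: survival in the sample.* For $1\le\iota\le N$, choose $\xi^\iota\in\Sigma$ with first coordinate $\iota/N$. Suppose that, for some $\iota$, the sample has these three properties:

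1. For each $i\le k$, it contains a point $y_i(\xi)$ with $|\xi-\xi^\iota|\le\sqrt\varepsilon/4$.
2. It meets every $\Gamma_i^\pm$, and a fixed small neighbourhood of every $x_i^*$.
3. It misses $Z_h(g_\iota)$.

Let $Y_i$ consist of the observations in site $\iota$ of $B_i$, and let $Y_{k+i}=\mathscr X_n\cap\Gamma_i^+$. The points in property 1 have $\mu=0$ and a common value of $\tau$. Their squared distances are at most $L^2+\varepsilon/4$, so they are adjacent at $s_1$. With property 2 and Step 3, this gives (a).

Now suppose that $x\in Y_*$ has a neighbour in every $Y_i$ at $s_4$. It is not in any $\Gamma_i^-$. It is not in any $B_l$ either, since $k\ge1$ and Step 3 would place it in site $\iota$. So $x\in A'$.

Let $y_i(\xi)\in Y_i$ be a neighbour of $x$. Project $y_i(\xi)-x$ onto the unit vector $(b_i+\xi)/T$, and use $\mu\ge0$ and (A.2). This gives

$$T-\frac{L'}{T}\,\omega_i\cdot(x-g_\iota)\le|y_i(\xi)-x|\le T+\frac{2\varepsilon+4a(x)}{L-1}.$$

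Lemma 5.2(2) then gives $x\in Z_h(g_\iota)$, contradicting property 3. So (b) holds, and Lemma 5.1 gives a bottleneck error of at least $\kappa h$.

*Step 6: probability.* The sets $Z_h(g_\iota)$ are disjoint. By Lemma 5.2(1), each has mass at most $C_2h^{\nu_p/2}$ for a constant $C_2$. Choose $h$ by

$$C_2h^{\nu_p/2}=\frac{\log n}{8\nu_p\,n}.$$

For large $n$, each set contains no observation with probability at least $n^{-1/(4\nu_p)}$. Since $N=n^{1/(2\nu_p)-o(1)}$, the expected number of empty sets tends to infinity. The emptiness events are pairwise negatively correlated, because $1-u-u'\le(1-u)(1-u')$. By Chebyshev's inequality, property 3 holds for some $\iota$ with probability tending to one.

Each cap in property 1 has mass at least $\kappa h^{d/2}$. As $\nu_p>d$, the quantity $nh^{d/2}$ grows like a positive power of $n$. By a union bound, properties 1 and 2 hold for all $\iota$ with probability tending to one.

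Finally, (3.1) is uniform over $\mathscr P$, and $n^{-1/2}=o(h)$ because $\nu_p\ge4$. Using the empirical weights thus changes the diagram by $o_P(h)$. The expected error under $\mathbb P_h$ is therefore at least $\kappa h$, which is of order $(\log n/n)^{2/\nu_p}$. ∎

### B.4 Proof of Theorem 5.3

*Upper bound.* Apply Proposition 4.2 with $p=0$ and $w=0$. With probability at least $1-1/n$, the sample is an $\varepsilon$-net of order $1$, where $\varepsilon=C(\log n/n)^{2/(d+j)}$. Define

$$\widehat{\mathcal S}=\bigcup\big\{\operatorname{conv}\sigma:\sigma\subseteq\mathscr X_n,\ \operatorname{diam}\sigma\le2\sqrt\varepsilon\big\},\qquad\widetilde{\mathbf D}=\mathrm{Dgm}_p(\widehat{\mathcal S},\widehat\theta_n).$$

For large $n$, each such $\sigma$ lies in the chart at one of its points $x$. Since $H_x$ is convex, Taylor's formula puts $\operatorname{conv}\sigma$ within $C\varepsilon$ of $\mathcal S$.

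Conversely, on the event above, let $x\in\mathcal S$, and let $z$ be its nearest point in $\operatorname{conv}(\mathscr X_n\cap B(x,\sqrt\varepsilon))$. If $z\ne x$, put $v=(x-z)/|x-z|$. Definition 4.1 with $z_0=x+v$ gives an observation $u\in B(x,\sqrt\varepsilon)$ with $|u-x-v|^2\le1+\varepsilon$. Hence

$$|x-z|\le v\cdot(x-u)\le\varepsilon/2 .$$

It follows that $d_H(\widehat{\mathcal S},\mathcal S)\le C\varepsilon$.

By (3.1), Markov's inequality and Remark 2, we have $\widehat\theta_n\ge\theta_*/4$ on $\mathcal S\cup\widehat{\mathcal S}$, except with probability $\mathcal O(n^{-1/2})$. In that case $\sqrt{\widehat\theta_n}$ is $C$-Lipschitz on this set. Now (S2), (S3) and (3.1) bound the risk by $C(n^{-1/2}+\varepsilon)$. This is at most $C\varepsilon$ because $d+j\ge4$.

*Lower bound.* Let $\mathbb P=\mathbb P^{(0)}$ be Example I with $k=0$, and let $\mathcal S$ be its support. Here $Z_h(0)$ is the cap $\{x\in A:a(x)\le h\}$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. On $A$, define

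$$\Psi(x)=x-2h\,\chi_0\big(|x_{e^\perp}|^2/h\big)\,\chi_0\big(8a(x)\big)\,e,$$

and let $\Psi$ be the identity on the other balls. Then $\|\Psi-\mathrm{id}\|_{C^1}=\mathcal O(\sqrt h)$ and $\|D^2\Psi\|=\mathcal O(1)$. By Remark 1, the uniform distribution $\mathbb P'$ on $\mathcal S'=\Psi(\mathcal S)$ belongs to $\mathscr P$ for small $h$.

The map $\Psi$ shortens each chord of $A$ parallel to $e$ by at most $2h$ at its upper end. It moves only chords with $|x_{e^\perp}|^2\le4h$, and it shortens those that meet $Z_h(0)$ by exactly $2h$. Thus $\mathcal S'\subseteq\Omega\setminus Z_h(0)$, and $\mathcal S'$ agrees with $\mathcal S$ outside $Z_{6h}(0)$.

The total variation distance between $\mathbb P$ and $\mathbb P'$ is therefore at most $Ch^{(d+j)/2}$. Choose $h$ so that this bound equals $1/(2n)$. Then $h$ is of order $n^{-2/(d+j)}$.

Proposition 5.1 applies with $Y=\mathcal S'$. Proposition 3.1(3), applied at $\mathbb P'$, shows that the two weights differ by at most $C/n$ on $\mathcal S'$. By (S2), for large $n$,

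$$d_B\big(\mathbf D_p(\mathbb P'),\mathbf D_p(\mathbb P)\big)\ge\kappa h-C/n\ge\kappa h/2 .$$

The laws of the two samples have total variation distance at most $1/2$. By the triangle inequality, the risks of any estimator at $\mathbb P$ and at $\mathbb P'$ sum to at least $\kappa h/4$. ∎
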